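\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\arccosh}{arccosh}

\title{A Single Multiplicative Instrument for Nonmonotone Data Missing Not-at-Random:\\ Identification and Dimension-Free Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplicative instrumental variable (IV) model identifies the distribution of one outcome missing not at random without restricting its selection bias. Many studies, however, have numerous outcomes, missing in nonmonotone patterns, and only one instrument. We study the joint distribution of $d$ outcomes when the multiplicative condition holds for the joint absence of every set of outcomes. At a reference value of the instrument, the missingness mechanism may be arbitrary. We give an observable condition that is sufficient for identification and, under positivity, necessary. If the instrument acts separately on the outcomes and its levels have distinct positive effects, the condition requires at least $d+1$ levels, and generically $2^d$.

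Joint probabilities can nevertheless be estimated at rates free of $d$. Suppose that a continuous instrument with known assignment law acts separately on the outcomes through one common factor. Suppose also that this factor is known, or estimable at the root-$n$ rate, and has a density bounded below on its range $[\tau_0,1]$. When $d/\log n\to\infty$, the minimax risk for a value of the joint distribution function is then $n^{-\gamma^*+o(1)}$. The exponent solves an extremal problem for polynomials and satisfies
\[
\tfrac12-\tfrac2\pi\arctan\sqrt{\tau_0}\ \le\ \gamma^*\ \le\ \tfrac12-\tfrac1\pi\arcsin\sqrt{\tau_0}.
\]
A closed-form weighting estimator attains the exponent on the left, needs no complete cases, and is uniformly consistent when $d=o(n)$. For $d\ge\log n$, it is minimax up to logarithms if the outcomes may respond through different positive integer powers of the factor. With arbitrary real powers of at least one, the minimax risk is $\exp\{-\Theta(\sqrt{\log n})\}$.
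\end{abstract}

\section{Introduction}

Surveys and cohort studies seldom lose just one variable. Different participants decline different questions, tests or visits, and the resulting patterns are nonmonotone. When the items are sensitive, the data are plausibly missing not at random (MNAR) in the sense of Rubin (1976). The targets are often joint features of the items, such as a regression coefficient or the probability of having none of a list of conditions.

Existing nonparametric methods for this problem obtain identification by restricting how the pattern depends on the outcomes. Examples are the permutation model (Robins, 1997), the no-self-censoring model (Sadinle and Reiter, 2017; Malinsky et al., 2022), discrete choice models (Tchetgen Tchetgen et al., 2018) and graphical models (Nabi et al., 2020). Self-censoring models allow an item to affect its own absence, but exclude other dependences and use completeness or range conditions (Li et al., 2023; D\'iaz, 2026). Estimation typically requires the probability of a complete record to be bounded away from zero, although it may decay exponentially in the number of items.

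A second line of work uses an instrumental variable (IV), which affects response but is independent of the outcome (Heckman, 1979; Tchetgen Tchetgen and Wirth, 2017; Sun et al., 2018). Building on Liu et al.\ (2025) and Lee et al.\ (2025), Zhang et al.\ (2025) showed that selection bias can be left unrestricted if the nonresponse probability is the product of an instrument factor and a latent factor. Their model has one missingness indicator. A binary instrument suffices there, and further levels over-identify the target. Applied item by item, their result gives marginal distributions only.

In this paper, we ask what one such instrument reveals about the joint distribution of $d$ outcomes. Consider a health survey with randomly assigned interviewers. Each participant is reluctant to disclose some set of items, which may depend in any way on her outcomes. Independently, the interviewer is unable to overcome reluctance on some set of items. An item is missing when it belongs to both sets. This gives a multiplicative model for every set of items.

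We make three contributions. First, we give an observable identification condition, which is also necessary under positivity. Second, we count the instrument levels that it requires when the instrument acts separately on the items. Levels that are redundant for one outcome turn out to be what identifies the dependence among several. Third, and mainly, we determine how accurately joint probabilities can be estimated when $d$ is large. For a continuous instrument with known assignment law and a known effect common to all items, the minimax rate is a power of $n$ that does not depend on $d$. The power is strictly between $0$ and $1/2$, and we characterize it. We also find the rates in two models with item-specific effects.

The closest precedent for the third contribution is lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2020). That literature obtains dimension-free polynomial rates when coordinates are erased independently and completely at random, and we borrow its use of generating functions, duality and complex analysis. Here the erasures depend on the data in an unknown way. Observations at any one erasure rate therefore do not identify the target, and the extremal problem has two complex variables. Extrapolation to a level with no missingness also resembles the method of Cook and Stefanski (1994) for measurement error. Brinch et al.\ (2017) extrapolate from a discrete instrument by assuming a polynomial outcome model, whereas our polynomials arise from the selection model.

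Section 2 introduces the model. Section 3 treats identification and estimation for fixed $d$, and Section 4 treats many outcomes. Section 5 discusses limitations. Proofs are in the supplementary material, which follows the references.

\section{Multiplicative Selection Model}

\subsection{Notations and Assumptions}

We observe $n$ independent copies of $O=(X,Z,R,R_1Y_1,\dots,R_dY_d)$. Here $X$ denotes covariates, $Z$ is the instrument, $Y=(Y_1,\dots,Y_d)$ is a vector of real outcomes, and $R_j=1$ if $Y_j$ is observed. For $S\subseteq[d]=\{1,\dots,d\}$, write
\[
M_S=\prod_{j\in S}(1-R_j),\qquad q_S(Z,X)=\EE(M_S\mid Z,X),\qquad \Delta=\prod_{j=1}^dR_j=\sum_{S\subseteq[d]}(-1)^{|S|}M_S .
\]
Thus $M_S$ indicates that every item in $S$ is missing, $M_\emptyset=q_\emptyset=1$, and $\Delta$ indicates a complete record. Let $U$ be a latent variable, which may include $Y$ itself.

\begin{assumption}[weak ignorability]\label{a1}
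$Y$ is independent of $(Z,R)$ given $(U,X)$.
\end{assumption}

\begin{assumption}[instrument independence]\label{a2}
$U$ is independent of $Z$ given $X$.
\end{assumption}

\begin{assumption}[multiplicative selection]\label{a3}
For every nonempty $S\subseteq[d]$ there are nonnegative functions $a_S$ and $b_S$ such that $\PP(M_S=1\mid Z,U,X)=a_S(Z,X)\,b_S(U,X)$.
\end{assumption}

For $d=1$, this is the model of Zhang et al.\ (2025) without its relevance condition. For general $d$, suppose that the set of missing items is $B_Z\cap B_U$. Suppose that these two random sets are independent given $(Z,U,X)$, that the law of $B_Z$ depends only on $(Z,X)$, and that the law of $B_U$ depends only on $(U,X)$. Then Assumption \ref{a3} holds with $a_S=\PP(B_Z\supseteq S\mid Z,X)$ and $b_S=\PP(B_U\supseteq S\mid U,X)$. At an instrument value where $B_Z=[d]$, every mechanism $\PP(R\mid Y,X)$ is possible.

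We call the effects \emph{separable} if $a_S=\prod_{j\in S}a_j$. This holds if each item follows the univariate multiplicative model and the $R_j$ are independent given $(Z,U,X)$. We call the effect \emph{common} if $a_S=\tau^{|S|}$ for a single function $\tau(Z,X)$. Neither condition restricts the law of $(Y,B_U)$.

\section{Identification and Estimation for a Fixed Number of Outcomes}

\subsection{Identification of the Functional}

Given $X$, regress the constant $1$ on $\{q_S(Z,X):S\ne\emptyset\}$ by population least squares, with no intercept. Let $e(Z,X)$ be the residual, and let
\[
\sigma(X)=\EE\{e(Z,X)^2\mid X\}=\EE\{e(Z,X)\mid X\}.
\]
Both are determined by the law of $(X,Z,R)$.

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] If $\sigma(X)>0$ almost surely, the law of $(X,Y)$ is identified. For every bounded $h$,
\[
\EE\{h(X,Y)\mid X\}=\frac{\EE\{e(Z,X)\,\Delta\,h(X,Y)\mid X\}}{\EE\{e(Z,X)\,\Delta\mid X\}} .
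\]
\item[(b)] Suppose that $\PP(Y\in dy,R=r\mid Z,X)\ge c\,\nu(dy)$ for every pattern $r$, where $c>0$ and $\nu$ is a product of nondegenerate probability measures. If $\PP\{\sigma(X)=0\}>0$, the law of $Y$ is not identified, even when the functions $a_S$ are known.
\end{enumerate}
\end{theorem}

The condition $\sigma>0$ says that some signed weighting of the instrument values turns the observed distribution of patterns into full response. By part (a), the same weighting removes all selection bias. For $d=1$ and binary $Z$, the formula is equivalent to the single-arm Wald formula of Zhang et al.\ (2025). Goff (2024) gives a related span condition for deterministic response types.

\subsection{Influence Function of the Functional}

Let $\psi=\EE\{h(X,Y)\}$ for a bounded $h$, and let $w=e/\sigma$. The proof of Theorem \ref{t1} shows that $\EE(\Delta h\mid Z,X)=\sum_S\theta_S(X)q_S(Z,X)$ for some functions $\theta_S$. Define
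\[
\varphi(O;w,\theta)=\theta_\emptyset(X)+w(Z,X)\Big\{\Delta\,h(X,Y)-\sum_S\theta_S(X)M_S\Big\}.
\]

\begin{corollary}\label{c1}
Under the conditions of Theorem \ref{t1}(a), suppose that $w$, $\theta$ and their estimates are uniformly bounded. For fixed $\hat w$ and $\hat\theta$,
\[
\EE\,\varphi(O;\hat w,\hat\theta)-\psi=\EE\Big\{(w-\hat w)\sum_S(\hat\theta_S-\theta_S)\,q_S\Big\}.
\]
If the $L_2$ errors of $\hat w$ and $\hat\theta$ are $o_P(1)$ and their product is $o_P(n^{-1/2})$, the cross-fitted average of $\varphi$ is asymptotically linear with influence function $\varphi(O;w,\theta)-\psi$.
\end{corollary}

This has the usual form for a linear functional of an IV regression (Severini and Tripathi, 2012; see also Chen et al., 2025). We do not claim that it is efficient.

\subsection{Number of Instrument Levels}

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a3}, fix a covariate value at which $Z$ takes $K$ values. Suppose that the effects are separable, that every $q_S$ is positive, and that each $a_j$ takes $K$ distinct values.
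\begin{enumerate}
\item[(a)] If $\sigma>0$, then $K\ge d+1$.
\item[(b)] If $1/a_1,\dots,1/a_d$ are affine functions of one another and $K\ge d+1$, then $\sigma>0$. When $K=d+1$, this affine relation is also necessary.
\item[(c)] For Lebesgue almost every array $\{a_j(z)\}$, $\sigma>0$ if and only if $K\ge2^d$.
\end{enumerate}
\end{theorem}

Both theorems apply to any subset of the outcomes. Under the conditions of Theorem \ref{t2}, four generic levels therefore identify every bivariate distribution, whatever the value of $d$. Given finite second moments, they identify the covariance matrix and every linear regression. Three levels suffice under a common effect. For instance, if $d=2$ and $\tau$ takes the values $1$, $2/3$ and $1/3$, then $\psi=\mu_1-3\mu_{2/3}+3\mu_{1/3}$, where $\mu_t=\EE(\Delta h\mid\tau=t)$ and there are no covariates.

\section{Extension to Many Outcomes}

The estimator of Section 3 uses only the outcomes in complete records, and for large $d$ the sample may contain none. We now estimate
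\[
\psi=\PP(Y\in A),\qquad A=A_1\times\cdots\times A_d,
\]
with an error that does not depend on $d$. This covers the joint distribution function $F(y)$, every cell of a contingency table, and the prevalence of a composite endpoint.

\begin{assumption}[single index]\label{a4}
There is a function $\tau(Z,X)\in(0,1]$, with essential supremum one given $X$, such that $a_S(Z,X)=\sum_{k\ge1}\pi_{S,k}(X)\,\tau(Z,X)^k$ for every nonempty $S$. The $\pi_{S,k}$ are unknown nonnegative weights with $\sum_k\pi_{S,k}=1$.
\end{assumption}

\begin{assumption}[continuous variation]\label{a5}
A function $\hat\tau(Z,X)\in[0,1]$ with $|\hat\tau-\tau|\le\epsilon$ is available, either in advance or from an independent sample. Given $X$, it has a known density $p(t\mid X)$, which is at least $\eta>0$ on $[\tau_0,1]$, where $0<\tau_0<1$.
\end{assumption}

Assumption \ref{a4} includes a common effect, after rescaling $\tau$. It also includes separable effects $a_j=\tau^{k_j}$ with unknown positive integers $k_j$, and $a_j=\tau/\{c_j-(c_j-1)\tau\}$ with unknown $c_j\ge1$. The latter is the family in Theorem \ref{t2}(b) when all items respond in the same direction.

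Under a common effect, $\tau$ is the nonresponse rate of any one item that is sometimes missing, divided by its largest value over the instrument. It can therefore be estimated by a single regression, whatever the value of $d$. The density $p$ is known when the assignment law of $Z$ is known. If $\hat\tau$ is estimated, the bounds below are conditional on it.

\subsection{A Closed-Form Estimator}

Let $T=\sum_jR_j\One{Y_j\notin A_j}$ count the observed items that fall outside $A$. We show that $\PP(T=0\mid Z,X)$ is a power series in $\tau$ with constant term $\PP(Y\in A\mid X)$. Its coefficients are nonnegative and sum to at most one, for every $d$. The problem is thus to extrapolate a bounded analytic function from $[\tau_0,1]$ to $0$. Put
\[
u_0=\frac{1-\tau_0}{1+\tau_0},\qquad \gamma=\frac1\pi\arcsin u_0=\frac12-\frac2\pi\arctan\sqrt{\tau_0}.
\]
For a tuning parameter $N\ge1$, define
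\[
k_N(t)=\frac{N^{1-2\gamma}}{\pi t}\,\sin\Big\{\frac{2\log N}{\pi}\arccosh\Big(u_0\frac{1+t}{1-t}\Big)\Big\}\quad(\tau_0\le t<1),
\]
and $k_N=0$ elsewhere. With $\hat\tau_i=\hat\tau(Z_i,X_i)$, the estimator is
\[
\hat\psi=\frac1n\sum_{i=1}^n\frac{k_N(\hat\tau_i)}{p(\hat\tau_i\mid X_i)}\,\One{T_i=0}.
\]
For $A_j=(-\infty,y_j]$, denote it by $\hat F(y)$. This is a weighted empirical distribution function in which missing values are set to $-\infty$.

\begin{theorem}\label{t3}
Under Assumptions \ref{a1}--\ref{a5}, for all $n$, $d$ and product sets $A$,
\[
\EE|\hat\psi-\psi|\le N^{-2\gamma}+\frac{N^{1-2\gamma}}{\pi\tau_0}\Big(2\epsilon+\frac1{\sqrt{\eta n}}\Big).
\]
Moreover, for a constant $C$ depending only on $\tau_0$ and $\eta$,
\[
\EE\sup_{y}|\hat F(y)-F(y)|\le N^{-2\gamma}+CN^{1-2\gamma}\big(\epsilon+\sqrt{d/n}\big).
\]
\end{theorem}

If $\epsilon=O(n^{-1/2})$, the choice $N=\sqrt n$ gives error $O(n^{-\gamma})$ for every $d$. For $d\le n$, the choice $N=\sqrt{n/d}$ gives uniform error $O\{(d/n)^\gamma\}$. The whole distribution function is then estimated consistently when $d=o(n)$, which is also the worst-case requirement with complete data. A slower polynomial rate for $\epsilon$ still gives a polynomial rate free of $d$.

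The same power series shows that a polytomous instrument can nearly identify $\psi$, even when it has too few levels for Theorem \ref{t2}.

\begin{corollary}\label{c2}
Suppose that there are no covariates and that $\tau$ takes the distinct values $\tau_1,\dots,\tau_K$. If two laws satisfy Assumptions \ref{a1}--\ref{a4} with this index and have the same observed distribution, their values of $\psi$ differ by at most $2\prod_k\tau_k$, for every $d$.
\end{corollary}

\subsection{Minimax Rate under a Common Effect}

To state optimality results, take binary outcomes, no covariates and $\psi=\PP(Y=0)$. Let $\tau(Z)$ be known, with a fixed known density that is supported on $[\tau_0,1]$ and bounded below there. For $\mathcal K\subseteq[1,\infty)$, define
\[
\mathcal R_{n,d}(\mathcal K)=\inf_{\hat\psi}\ \sup\ \EE|\hat\psi-\psi|.
\]
The supremum is over all laws satisfying Assumptions \ref{a1}--\ref{a3} with separable effects $a_j=\tau^{k_j}$, $k_j\in\mathcal K$. A common effect corresponds to $\mathcal K=\{1\}$.

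Under a common effect, the whole distribution of $T$ can be used. Its generating function evaluates a bivariate polynomial on the set
\[
\mathcal E=\big\{(s,\ t+(1-t)s):\ s\in\mathbb C,\ |s|\le1,\ \tau_0\le t\le1\big\},
\]
and $\psi$ is the value of that polynomial at the origin. Write $\|H\|_{\mathcal E}=\sup_{\mathcal E}|H|$. Let $\gamma^*=\gamma^*(\tau_0)$ be the largest number in $[0,1/2]$ such that
\begin{equation}\label{e:star}
|H(0,0)|\le\|H\|_{\mathcal E}^{2\gamma^*}\quad\text{for every real polynomial $H$ with }\sup_{|s|,|v|\le1}|H(s,v)|\le1 .
\end{equation}
This is the best exponent in a two-constants inequality of the kind studied in pluripotential theory (Klimek, 1991).

\begin{theorem}\label{t4}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is a constant $C_\delta$ such that, whenever $n\ge C_\delta$ and $d\ge C_\delta\log n$,
\[
n^{-\gamma^*-\delta}\le\mathcal R_{n,d}(\{1\})\le n^{-\gamma^*+\delta}.
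\]
\item[(b)] For large $n$, the upper bound holds for every $d$. It also holds with covariates, general outcomes and any product set, under Assumptions \ref{a1}--\ref{a5} with a common effect and $\epsilon=O(n^{-1/2})$.
\item[(c)] The exponent satisfies $\gamma\le\gamma^*\le\frac12-\frac1\pi\arcsin\sqrt{\tau_0}$.
\end{enumerate}
\end{theorem}

Part (c) determines the loss $1/2-\gamma^*$ within a factor of two for every $\tau_0$. If the best interviewer has a quarter of the nonresponse rate of the worst, then $0.20\le\gamma^*\le1/3$.

The loss begins when $d$ is of order $\log n$. To see this, let $P_k$ be the orthonormal Legendre polynomials on $[\tau_0,1]$. Under a common effect the power series has degree at most $d$, so replacing $k_N(t)$ by $\sum_{k\le d}P_k(0)P_k(t)$ gives an unbiased estimator. Its variance is $e^{O(d)}/n$, so the risk is at most $n^{-1/2+o(1)}$ when $d=o(\log n)$.

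\subsection{Minimax Rates under Item-Specific Effects}

\begin{theorem}\label{t5}
There are constants $c,C>0$, depending only on the law of $\tau$, such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] If $d\ge2\log_2\log n$, then
\[
c\,n^{-\gamma}(\log n)^{-5}\le\mathcal R_{n,d}(\{1,2,3,\dots\})\le C\,n^{-\gamma}.
\]
\item[(b)] If $d\ge\log n$ and $\lambda=\log(1/\tau_0)$, then
\[
\exp\big(-C\sqrt{\log n}\big)\le\mathcal R_{n,d}([1,\infty))\le C\exp\big(-\sqrt{(\lambda/\pi)\log n}\big).
\]
\end{enumerate}
The upper bounds hold for every $d$ and do not use knowledge of the $k_j$. The lower bounds hold even if the $k_j$ are known.
\end{theorem}

Part (a) shows that the closed-form estimator is minimax, up to logarithms, under Assumption \ref{a4}. Part (b) covers the log-linear model $a_j(z)=e^{-\lambda_jz}$, $z\in[0,1]$, with arbitrary slopes $\lambda_j\ge\lambda$. In that model consistency remains free of $d$, but no polynomial rate is possible.

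\section{Discussion}

One multiplicative instrument can recover the joint distribution of several outcomes with nonmonotone missingness and unrestricted selection bias. Under separable effects, exact identification needs more instrument levels as $d$ grows. Under a single index with continuous variation, the error in a joint probability is bounded by a power of $n$, uniformly in $d$.

The results have several limitations. Assumption \ref{a3} is stronger than the univariate condition for each item, and it can fail if skipping one item causes a participant to skip another. The dimension-free bounds concern product sets, and they are slow for weak instruments. We have no closed form for $\gamma^*$, and the estimator that attains it is defined by duality. The lower bounds of Theorem \ref{t5} use powers $k_j$ that grow with $n$, so bounded heterogeneous powers may allow faster rates. Finally, the results are theoretical, and we have not studied finite-sample performance by simulation.

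\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aizenberg, L. (1993). \emph{Carleman's Formulas in Complex Analysis}. Kluwer.

Brinch, C. N., Mogstad, M. and Wiswall, M. (2017). Beyond LATE with a discrete instrument. \emph{J. Polit. Econ.} 125, 985--1039.

Chen, S., Zhang, P. and Cui, Y. (2025). Identification and debiased learning of causal effects with general instrumental variables. arXiv:2510.20404.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1314--1328.

De, A., O'Donnell, R. and Servedio, R. (2020). Sharp bounds for population recovery. \emph{Theory Comput.} 16.

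D\'iaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A. (2012). Restriction access. \emph{Proc. ITCS}.

Goff, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.

Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.

Klimek, M. (1991). \emph{Pluripotential Theory}. Oxford University Press.

Lee, Y., Yu, M., Liu, J., Park, C., Zhang, Y., Robins, J. M. and Tchetgen Tchetgen, E. J. (2025). Inference on nonlinear counterfactual functionals under a multiplicative IV model. arXiv:2507.15612.

Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. \emph{Biometrics} 79, 3203--3214.

Liu, J., Park, C., Lee, Y., Zhang, Y., Yu, M., Robins, J. M. and Tchetgen Tchetgen, E. J. (2025). The multiplicative instrumental variable model. arXiv:2507.09302.

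Malinsky, D., Shpitser, I. and Tchetgen Tchetgen, E. J. (2022). Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. \emph{J. Amer. Statist. Assoc.} 117, 1415--1423.

Mirandola, D. and Z\'emor, G. (2015). Critical pairs for the product Singleton bound. \emph{IEEE Trans. Inform. Theory} 61, 4928--4937.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. \emph{Proc. FOCS}.

Nabi, R., Bhattacharya, R. and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. \emph{Proc. ICML}.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. COLT}.

Robins, J. M. (1997). Non-response models for the analysis of non-monotone non-ignorable missing data. \emph{Stat. Med.} 16, 21--37.

Rubin, D. B. (1976). Inference and missing data. \emph{Biometrika} 63, 581--592.

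Sadinle, M. and Reiter, J. P. (2017). Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. \emph{Biometrika} 104, 207--220.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{J. Econometrics} 170, 491--498.

Sun, B., Liu, L., Miao, W., Wirth, K., Robins, J. and Tchetgen Tchetgen, E. J. (2018). Semiparametric estimation with data missing not at random using an instrumental variable. \emph{Statist. Sinica} 28, 1965--1983.

Tchetgen Tchetgen, E. J., Wang, L. and Sun, B. (2018). Discrete choice models for nonmonotone nonignorable missing data: identification and inference. \emph{Statist. Sinica} 28, 2069--2088.

Tchetgen Tchetgen, E. J. and Wirth, K. E. (2017). A general instrumental variable framework for regression analysis with outcome missing not at random. \emph{Biometrics} 73, 1123--1131.

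van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zhang, Y., Park, C., Liu, J., Lee, Y., Yu, M., Robins, J. M. and Tchetgen Tchetgen, E. J. (2025). A multiplicative instrumental variable model for data missing not-at-random. arXiv:2509.22499.

\endgroup

\appendix
\section{Supplementary Material: Proofs}

Set $a_\emptyset=b_\emptyset=1$. Assumptions \ref{a1}--\ref{a3} imply
\begin{equation}\label{e:basic}
(U,Y)\perp Z\mid X,\qquad \EE(M_S\mid Z,U,X,Y)=a_S(Z,X)\,b_S(U,X).
\end{equation}
For a polynomial $H$, let $\|H\|_1$ be the sum of the absolute values of its coefficients.

\subsection{Proofs of Theorem \ref{t1} and Corollary \ref{c1}}

Averaging \eqref{e:basic} over $U$ gives
\[
\EE(M_S\mid Z,X,Y)=q_S(Z,X)\,\beta_S(X,Y),\qquad \beta_S=\frac{\EE(M_S\mid X,Y)}{\EE(M_S\mid X)},
\]
with $0/0=0$. Hence
\[
\EE(\Delta h\mid Z,X)=\sum_S\theta_S(X)\,q_S(Z,X),\qquad \theta_S=(-1)^{|S|}\,\EE(\beta_Sh\mid X),
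\]
and $\theta_\emptyset=\EE(h\mid X)$.

\emph{Part (a).} Given $X$, the residual $e$ is orthogonal to $q_S$ for every $S\ne\emptyset$. Thus $\EE(e\Delta h\mid X)=\sigma(X)\,\EE(h\mid X)$. Taking $h=1$ gives the denominator.

\emph{Part (b).} On $\{\sigma(X)=0\}$, the minimum-norm regression coefficients give, after rescaling, measurable functions $c_S(X)$ with
\[
\sum_Sc_S\,q_S=0,\qquad c_\emptyset>0,\qquad \sum_S|c_S|\le1 .
\]
Set every $c_S$ to zero elsewhere. Write $\nu=\otimes_j\nu_j$. Choose $\chi_j$ with $|\chi_j|\le1$, mean zero and positive variance under $\nu_j$, and put $\chi(y)=\prod_j\chi_j(y_j)$. For $J\subseteq[d]$, let
\[
\delta_J(Z,X)=(-1)^{|J|}\sum_{S\supseteq J}c_S(X)\,q_S(Z,X).
\]
Add $c\,\delta_J\,\chi(y)\,\nu(dy)$ to the conditional probability, given $(Z,X)$, that $Y\in dy$ and the missing set is exactly $J$. Since $|\delta_J\chi|\le1$ and $\int\chi\,d\nu=0$, this defines a probability law $\PP'$.

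The observed law is unchanged. For $J=\emptyset$ we have $\delta_J=0$, and for $J\ne\emptyset$ integration over a missing coordinate annihilates $\chi$. By M\"obius inversion, $\sum_{J\supseteq S}\delta_J=(-1)^{|S|}c_Sq_S$. Therefore
\[
\PP'(Y\in dy,M_S=1\mid Z,X)=q_S(Z,X)\big\{\beta_S(X,y)\,\PP(dy\mid X)+c\,(-1)^{|S|}c_S(X)\,\chi(y)\,\nu(dy)\big\}.
\]
The measure in braces does not depend on $Z$. The case $S=\emptyset$ shows that $Y\perp Z\mid X$ under $\PP'$. The other cases give Assumption \ref{a3} with $U=Y$ and the same $a_S$, because $q_S=a_S\,\EE(b_S\mid X)$. Assumption \ref{a1} is trivial for $U=Y$. The law of $Y$ has changed by $c\,\EE(c_\emptyset)\,\chi\,d\nu\ne0$. \qed

\emph{Corollary \ref{c1}.} We have $\EE\varphi(O;\hat w,\hat\theta)=\EE\hat\theta_\emptyset-\EE\{\hat w\sum_S(\hat\theta_S-\theta_S)q_S\}$. Orthogonality gives $\EE\hat\theta_\emptyset-\psi=\EE\{w\sum_S(\hat\theta_S-\theta_S)q_S\}$. Together these prove the identity, whose right side is $o_P(n^{-1/2})$ by the Cauchy--Schwarz inequality. Boundedness and consistency give $\varphi(\cdot;\hat w,\hat\theta)\to\varphi(\cdot;w,\theta)$ in $L_2$, in probability. Chebyshev's inequality, conditional on each training fold, then makes the empirical process term $o_P(n^{-1/2})$, as in Chernozhukov et al.\ (2018). \qed

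\subsection{Proof of Theorem \ref{t2}}

The dimension count is of a kind used for products of linear codes (Mirandola and Z\'emor, 2015). Regard functions of $z$ as vectors in $\mathbb R^K$, multiplied coordinatewise. Let
\[
V_k=\operatorname{span}\{a_S:S\subseteq[k]\},\qquad V^+=\operatorname{span}\{a_S:\emptyset\ne S\subseteq[d]\}.
\]
Each $q_S$ is a positive multiple of $a_S$, so $\sigma>0$ if and only if $1\notin V^+$.

\emph{Part (a).} We have $V_k=V_{k-1}+a_kV_{k-1}$. If $V_k=V_{k-1}$, this space contains every power of $a_k$. It then equals $\mathbb R^K$, because the values of $a_k$ are distinct. As $a_k>0$, it follows that $V^+\supseteq a_kV_{k-1}=\mathbb R^K$, so $\sigma=0$. Thus $\sigma>0$ forces
\[
1=\dim V_0<\dim V_1<\dots<\dim V_d\le K .
\]

\emph{Part (b).} Suppose that $1/a_j=\ell_j(t)$, where $t=1/a_1$ and each $\ell_j$ is affine. Each $\ell_j$ has degree exactly one. Multiply a putative relation $1=\sum_{S\ne\emptyset}c_Sa_S$ by $\prod_j\ell_j(t)$. A polynomial of degree exactly $d$ then agrees with one of lower degree at $K\ge d+1$ points, which is impossible.

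Conversely, let $K=d+1$, $d\ge2$ and $\sigma>0$. The chain above gives $\dim V_2=3$. Since $1\notin V^+$, there is a nontrivial relation $c_1a_1+c_2a_2+c_3a_1a_2=0$, that is, $c_1/a_2+c_2/a_1+c_3=0$. Neither $c_1$ nor $c_2$ vanishes, since $a_1$ and $a_2$ are nonconstant. Reordering the items gives the same conclusion for every pair.

\emph{Part (c).} The evaluations of $m$ linearly independent polynomials at $K$ points form a matrix of rank $\min(m,K)$ for almost every choice of points, because some maximal minor is a nonzero polynomial. If $K<2^d$, the $2^d-1$ nonconstant multilinear monomials therefore span $\mathbb R^K$. If $K\ge2^d$, all $2^d$ monomials are independent in $\mathbb R^K$. \qed

\subsection{Proofs of Theorem \ref{t3} and Corollary \ref{c2}}

The following lemma is an instance of Carleman's classical formula (see Aizenberg, 1993).

\begin{lemma}\label{l1}
If $f$ is analytic and bounded by one on the open unit disc, then $|\int k_N(t)f(t)\,dt-f(0)|\le N^{-2\gamma}$.
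\end{lemma}

\begin{proof}
The map $\zeta\mapsto u_0(1+\zeta)/(1-\zeta)$ sends the disc slit along $[\tau_0,1)$ onto the right half-plane slit along $[1,\infty)$. On the slit disc, define
\[
\Omega(\zeta)=\frac2\pi\arcsin\Big(u_0\frac{1+\zeta}{1-\zeta}\Big),\qquad g=N^{\Omega-2\gamma}.
\]
Then $0<\operatorname{Re}\Omega<1$ and $g(0)=1$. At every point of the unit circle other than $1$, $|g|$ tends to $N^{-2\gamma}$. The limits of $\Omega$ from above and below the slit are $1\pm(2i/\pi)\arccosh\{u_0(1+t)/(1-t)\}$. The corresponding limits $g_\pm$ therefore satisfy $(g_+-g_-)/(2\pi it)=k_N(t)$. For $\tau_0<r<1$, Cauchy's formula gives
\[
f(0)=\int_{\tau_0}^rk_N(t)f(t)\,dt+\frac1{2\pi i}\oint_{|\zeta|=r}f(\zeta)g(\zeta)\,\frac{d\zeta}{\zeta}.
\]
The last term is at most the average of $|g|$ over the circle of radius $r$. This tends to $N^{-2\gamma}$ as $r\uparrow1$, by bounded convergence.
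\end{proof}

Let $S(Y)=\{j:Y_j\notin A_j\}$, so that $\One{T=0}=M_{S(Y)}$. Under Assumption \ref{a4}, $a_S$ has essential supremum one given $X$, and hence $b_S\le1$. By \eqref{e:basic},
\[
\PP(T=0\mid Z,X)=f_X(\tau),\qquad f_X(t)=\PP(Y\in A\mid X)+\sum_{k\ge1}t^k\sum_{S\ne\emptyset}\pi_{S,k}\,\EE\big[b_S\One{S(Y)=S}\mid X\big].
\]
The coefficients of $f_X$ are nonnegative and sum to at most one.

Put $W=k_N(\hat\tau)/p(\hat\tau\mid X)$ and $\bar k=N^{1-2\gamma}/(\pi\tau_0)$, so that $|k_N|\le\bar k$. By Lemma \ref{l1},
\[
\big|\EE\{Wf_X(\hat\tau)\mid X\}-\PP(Y\in A\mid X)\big|\le N^{-2\gamma}.
\]
Extend $f_X$ from $[0,1]$ to the real line by its endpoint values. It is nondecreasing with values in $[0,1]$, so
\[
\big|\EE[W\{f_X(\tau)-f_X(\hat\tau)\}\mid X]\big|\le\bar k\int\{f_X(t+\epsilon)-f_X(t-\epsilon)\}\,dt\le2\epsilon\bar k .
\]
Finally, $\EE W^2\le\bar k^2/\eta$. Adding the bias and the standard deviation proves the first bound.

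The bias bound is uniform in $A$. Let $\tilde Y$ be $Y$ with missing entries replaced by $-\infty$. Then $\hat F(y)$ is the sample average of $W\One{\tilde Y\le y}$. Lower orthants have Vapnik--Chervonenkis dimension $d$, and this class of functions has envelope $|W|$. Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996) bound the expected supremum of the centred average by a universal constant times $(d\,\EE W^2/n)^{1/2}$. This proves the second bound. \qed

\emph{Corollary \ref{c2}.} The difference of the two power series is bounded by two on the disc and vanishes at each $\tau_k<1$. Divide it by $\prod_{\tau_k<1}(\zeta-\tau_k)/(1-\tau_k\zeta)$ and apply the maximum principle at $\zeta=0$. \qed

\subsection{Tools for the Lower Bounds}

In every construction, $U=(Y,B)$ with $B\subseteq[d]$. Items outside $B$ are observed, and items in $B$ are missing independently with probabilities $a_j(Z)$. Assumptions \ref{a1}--\ref{a3} then hold with $b_S=\One{S\subseteq B}$.

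We use Le Cam's two-point bound. Suppose that two laws have observed mass functions $p_\pm(\cdot\mid z)$ with
\begin{equation}\label{e:lecam}
\sum_o\frac{\{p_+(o\mid z)-p_-(o\mid z)\}^2}{p_+(o\mid z)+p_-(o\mid z)}\le\frac1{16n}\quad\text{for almost every }z .
\end{equation}
The left side bounds the squared Hellinger distance, so the laws of the two samples are within $1/4$ in total variation. Every estimator then has risk at least $\frac38|\psi_+-\psi_-|$ under one of them.

For $N>1$ and $\operatorname{Re}x>0$, define
\[
\Psi_N(x)=\frac1N\cosh\Big(\frac{2\log N}\pi\arccos x\Big).
\]
The limits of $\arccos x$ on the two sides of $[1,\infty)$ are $\mp i\arccosh x$. Since $\cosh$ is even, $\Psi_N$ is analytic on the whole half-plane and real on its real axis. As $0\le\operatorname{Re}\arccos x\le\pi/2$, we have
\begin{equation}\label{e:psi}
|\Psi_N|\le1,\qquad |\Psi_N(x)|\le N^{-1}\ \ (x\ge1),\qquad \Psi_N(x)\ge\tfrac12N^{-(2/\pi)\arcsin x}\ \ (0<x\le1).
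\end{equation}

\subsection{Proof of Theorem \ref{t4}}

Write $\omega=2\gamma^*$ and $v_t(s)=t+(1-t)s$, so that $1-v_t(s)=(1-t)(1-s)$.

\medskip\noindent\emph{Step 1: the upper bound on $\gamma^*$.}
On the open bidisc, $(1-s)/(1-v)$ avoids $(-\infty,0]$. Hence
\[
x(s,v)=\Big\{(1-\tau_0)\frac{1-s}{1-v}\Big\}^{1/2}
\]
is analytic there, with positive real part. For $r<1$, put $H_r(s,v)=\frac12(1-v)\,\Psi_N\{x(rs,rv)\}$. On the closed bidisc, $H_r$ is bounded by one and is a uniform limit of real polynomials. So \eqref{e:star} applies to it.

Where $|1-v|\le2/N$, we have $|H_r|\le1/N$. On the compact part of $\mathcal E$ where $|1-v|\ge2/N$, the function $x(rs,rv)$ converges uniformly, as $r\uparrow1$, to $\{(1-\tau_0)/(1-t)\}^{1/2}\in[1,\sqrt N]$. Thus $\|H_r\|_{\mathcal E}\le2/N$ for $r$ near one. By \eqref{e:star} and \eqref{e:psi},
\[
\tfrac14N^{-(2/\pi)\arcsin\sqrt{1-\tau_0}}\le(2/N)^{\omega}.
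\]
Letting $N\to\infty$ gives $\omega\le1-(2/\pi)\arcsin\sqrt{\tau_0}$. In particular, $\omega<1$.

\medskip\noindent\emph{Step 2: the generating function of $T$.}
Given $(Z,U,X)$, the missing set equals $J$ with probability $\sum_{S\supseteq J}(-1)^{|S\setminus J|}\tau^{|S|}b_S$. Letting $\tau\uparrow1$ shows that $b_S=\PP(B\supseteq S\mid U,X)$ for some random set $B$, which we take independent of $(Y,Z)$ given $(U,X)$. Expand $s^T=\prod_{j\in S(Y)}\{s+(1-s)(1-R_j)\}$ and use \eqref{e:basic} to obtain
\[
\EE(s^T\mid Z,X)=H_X\{s,v_\tau(s)\},\qquad H_X(s,v)=\EE\big(s^{|S(Y)\setminus B|}\,v^{|S(Y)\cap B|}\mid X\big).
\]
The polynomial $H_X$ has degree at most $d$, with $\|H_X\|_1=1$ and $H_X(0,0)=\PP(Y\in A\mid X)$.

For $|s|\le1$ and $v=v_t(s)$, the identity $|v|^2=t+(1-t)|s|^2-t(1-t)|1-s|^2$ gives
\begin{equation}\label{e:horo}
|1-v|^2\le|1-v|\,|1-s|\le(1-|v|^2)/t .
\end{equation}
Define
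\[
(\mathcal T_tH)(s)=\{1-v_t(s)\}\,H\{s,v_t(s)\},\qquad \|H\|_*=\int_{\tau_0}^1\sup_{|s|\le1}|(\mathcal T_tH)(s)|\,dt .
\]
The $t$-derivative of $(1-v)v^k$ is $(1-s)\{k(1-v)v^{k-1}-v^k\}$. By \eqref{e:horo} and $k|v|^{k-1}(1-|v|)\le1$, its modulus is at most $2/t+2$. Hence, for $H$ of any degree,
\begin{equation}\label{e:lip}
|\partial_t(\mathcal T_tH)(s)|\le4\|H\|_1/t .
\end{equation}

\medskip\noindent\emph{Step 3: a stability inequality.}
We claim that, for all $N$ above a threshold depending only on $\delta$ and $\tau_0$, every real polynomial satisfies
\begin{equation}\label{e:stab}
|H(0,0)|\le N^{-\omega+\delta}\big(\|H\|_1+N\|H\|_*\big).
\end{equation}
By homogeneity, it suffices to prove $|H(0,0)|\le N^{-\omega+\delta}$ when $\|H\|_1\le1$ and $\|H\|_*\le1/N$.

Let $m=\lceil(\delta/2)\log N\rceil$ and $G=(1-v)^{2m}H$. By \eqref{e:horo}, on $\mathcal E$ we have
\[
|1-v|^{2m}|v|^k\le\tau_0^{-m}(1-|v|^2)^m|v|^k\le\Big(\frac{2m}{\tau_0k}\Big)^m .
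\]
This is at most $1/N$ for $k>C_1m$, where $C_1$ depends only on $\delta$ and $\tau_0$. Form $G_0$ from $G$ by deleting the terms of $H$ whose degree in $v$ exceeds $C_1m$. Then $\|G-G_0\|_{\mathcal E}\le1/N$.

For fixed $s$, the function $t\mapsto G_0\{s,v_t(s)\}$ is a polynomial of degree at most $(C_1+2)m$. Its $L_1$ norm on $[\tau_0,1]$ is at most $2^{2m-1}\|H\|_*+1/N\le4^m/N$. Expansion in Legendre polynomials shows that, on this interval, the supremum of a polynomial of degree $D$ is at most $(D+1)^2/(1-\tau_0)$ times its $L_1$ norm. Consequently $\|G\|_{\mathcal E}\le C_2m^24^m/N$.

Since $|G|\le4^m$ on the bidisc, applying \eqref{e:star} to $4^{-m}G$ gives
\[
|H(0,0)|=|G(0,0)|\le4^m(C_2m^2/N)^\omega .
\]
As $4^m\le4N^{\delta\log2}$, this is at most $N^{-\omega+\delta}$ for large $N$.

\medskip\noindent\emph{Step 4: the upper bound on the risk.}
Let $\mathcal P$ be the space of real polynomials in $s$ of degree at most $d+1$, with the supremum norm on the disc. The map $H\mapsto(H,(\mathcal T_tH)_t)$ embeds the real polynomials of degree at most $d$ in $\ell_1\oplus L_1([\tau_0,1];\mathcal P)$. By \eqref{e:stab} and the Hahn--Banach theorem, there is a measurable family of linear functionals $\Lambda_t$ on $\mathcal P$ such that
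\[
\|\Lambda_t\|\le N^{1-\omega+\delta},\qquad \Big|H(0,0)-\int_{\tau_0}^1\Lambda_t(\mathcal T_tH)\,dt\Big|\le N^{-\omega+\delta}\|H\|_1 .
\]
Put $g(t,k)=\Lambda_t\{(1-t)(1-s)s^k\}$ for $t\in[\tau_0,1]$, and $g=0$ for other $t$. Estimate $\psi$ by the sample average of $g(\hat\tau,T)/p(\hat\tau\mid X)$. Its standard deviation is at most $2N^{1-\omega+\delta}/\sqrt{\eta n}$.

By Step 2, for $t=\hat\tau\in[\tau_0,1]$,
\[
\EE\{g(t,T)\mid Z,X\}=\Lambda_t\big[\mathcal T_\tau H_X+(\tau-t)(1-s)H_X\{s,v_\tau(s)\}\big].
\]
If $\epsilon\le\tau_0/2$, then by \eqref{e:lip} the polynomial in brackets is within $(2+8/\tau_0)\epsilon$ of $\mathcal T_tH_X$. The risk is therefore at most
\[
N^{-\omega+\delta}\{1+CN(\epsilon+n^{-1/2})\},
\]
with $C$ depending only on $\tau_0$ and $\eta$. Taking $N=\sqrt n$ proves (b) and the upper bound in (a).

\medskip\noindent\emph{Step 5: the lower bound on the risk.}
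Fix $\omega'$ with $\omega<\omega'<\min(1,\omega+\delta)$. By maximality of $\gamma^*$, there are a real polynomial $H$, bounded by one on the bidisc, and a number $\varrho<1$ such that
\[
\|H\|_{\mathcal E}<\varrho,\qquad |H(0,0)|\ge\varrho^{\omega'} .
\]

Say that a participant has type $(i,j,l)$ if she has $i$ ones outside $B$, $j$ ones in $B$ and $l$ zeros in $B$, at uniformly random positions. Her other items are zeros outside $B$. The observed record is exchangeable, so $\tau$ and the numbers of observed ones and of missing items are sufficient. Mark these two counts by $s$ and $u$. Given $\tau=t$, their generating function for this type is $s^iv^jy^l$, where
\begin{equation}\label{e:sub}
v=tu+(1-t)s,\qquad y=tu+1-t .
\end{equation}

Put $\tilde H(s,v,y)=H(s,v)\{(1+y)/2\}^{m}$. We claim that, for a large fixed $m$, we have $|\tilde H|\le\varrho$ under \eqref{e:sub} whenever $|s|=|u|=1$ and $t\in[\tau_0,1]$. For $u$ in a small neighbourhood of one, $|H(s,v)|\le\varrho$ by uniform continuity. For all other $u$,
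\[
|(1+y)/2|^2=1-\tfrac t2\big(1-\tfrac t2\big)|1-u|^2
\]
is bounded away from one. This proves the claim.

Let $k$ be the least integer with $\varrho^k\le n^{-1/2}$, and write
\[
\tfrac12(1-s)\,\tilde H(s,v,y)^k=\sum_{i,j,l}c_{ijl}\,s^iv^jy^l .
\]
This polynomial has degree $D=O(\log n)$ and is bounded by one on the closed unit polydisc. Hence
\[
|c_{ijl}|\le1,\qquad \sum_{i,j,l}c_{ijl}=0,\qquad \Big|\sum_lc_{00l}\Big|=\tfrac12|H(0,0)|^k\ge\tfrac12\varrho\,n^{-\omega'/2}.
\]
After the substitution \eqref{e:sub}, it is a polynomial in $(s,u)$ of degree at most $D$. It is bounded by $n^{-1/2}$ on the torus, and so is each of its coefficients.

Let $D'=\lceil D/\tau_0\rceil$, $V=(D'+1)^3$ and $\kappa=1/(8V^2)$. Suppose that $d\ge3D'$. Define two laws by giving type $(i,j,l)\in\{0,\dots,D'\}^3$ the probability $V^{-1}\pm\kappa c_{ijl}$. Their targets differ by at least $\kappa\varrho\,n^{-\omega'/2}$. Given $t$, their laws for the two counts differ by at most $2\kappa n^{-1/2}$ at each point, and only when both counts are at most $D$.

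Under the average of the two laws, each such pair of counts has probability at least $V^{-2}$. Indeed, for $\tau_0\le t<1$, the mode $\lfloor(l+1)t\rfloor$ of the binomial $(l,t)$ distribution takes every value in $\{0,\dots,D\}$ as $l$ runs from $0$ to $D'$. A mode has probability at least $1/(D'+1)$, and type $(i,0,l)$ has average probability $1/V$.

There are at most $V$ such pairs, so the left side of \eqref{e:lecam} is at most $2\kappa^2V^3/n\le1/(16n)$. Since $\kappa^{-1}=O\{(\log n)^6\}$, the risk is at least $n^{-\gamma^*-\delta}$ for large $n$. This completes (a).

Comparing this lower bound with Theorem \ref{t3} gives $\gamma\le\gamma^*$. Together with Step 1, this proves (c). \qed

\subsection{Proof of Theorem \ref{t5}}

\begin{lemma}\label{l2}
Let $1\le m\le d$, and let the effects be separable with values in $[0,1]$. Suppose that $P(z)=\sum_{S\subseteq[m]}c_S\,a_S(z)$ satisfies $\sum_S|c_S|\le1$ and $|P|\le n^{-1/2}$. Then the minimax risk for $\PP(Y=0)$ with these effects is at least $|c_\emptyset|\,4^{-m}/8$.
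\end{lemma}

\begin{proof}
Let items $m+1,\dots,d$ be zero and always observed. Substituting $a_j=1-(1-a_j)$ gives
\[
P=\sum_{B\subseteq[m]}\tilde c_B\prod_{j\in B}(1-a_j),\qquad \sum_B|\tilde c_B|\le2^m,\qquad \sum_B\tilde c_B=c_\emptyset .
\]
Put $\mu_B=2^{-m-1}|\tilde c_B|$ for $B\ne\emptyset$, and let $\mu_\emptyset=1-\sum_{B\ne\emptyset}\mu_B\ge1/2$. With $\kappa=2^{-m-2}$, define two probability laws by
\[
\PP_\pm(y,B)=2^{-m}\big\{\mu_B\pm\kappa\,(-1)^{y_1+\dots+y_m}\,\tilde c_B\big\},\qquad y\in\{0,1\}^m .
\]
Their targets differ by $|c_\emptyset|4^{-m}/2$. They agree on every incomplete record, because summation over a missing coordinate cancels the sign. A complete record has conditional probability $2^{-m}\{\pi(z)\pm\kappa(-1)^{y_1+\dots+y_m}P(z)\}$, where $\pi(z)\ge\mu_\emptyset\ge1/2$. The left side of \eqref{e:lecam} is thus at most $4\kappa^2/n\le1/(16n)$.
\end{proof}

From now on, $N=\sqrt n$, $L=\log N\ge2$, $r=1-1/L$ and $D=\lceil2L^2\rceil$. Given $t_0\in(0,1)$, let
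\[
u=\frac{1-rt_0}{1+rt_0},\qquad \Phi(\zeta)=\Psi_N\Big(u\,\frac{1+r\zeta}{1-r\zeta}\Big).
\]
Let $Q$ consist of the terms of degree less than $D$ in the Taylor series of $\Phi$. By \eqref{e:psi} and Cauchy's estimate, the $k$th coefficient of $\Phi$ is at most $r^k$ in modulus. Since $Lr^D\le L/N^2\le1/N$,
\begin{equation}\label{e:Q}
\|Q\|_1\le L,\qquad Q(0)=\Psi_N(u),\qquad |Q-\Phi|\le1/N\text{ on }[0,1],\qquad |Q|\le2/N\text{ on }[t_0,1].
\end{equation}

\emph{Part (a).} The upper bound is Theorem \ref{t3}. For the lower bound, take $t_0=\tau_0$. Then $u=u_0+O(1/L)$, so \eqref{e:psi} gives $Q(0)\ge c\,N^{-2\gamma}=c\,n^{-\gamma}$.

Let $m=\lceil\log_2D\rceil$, which is at most $d$ for large $n$, and let $k_j=2^{j-1}$. By binary expansion, each power $\tau^k$ with $k<D$ equals $a_S$ for exactly one $S\subseteq[m]$. By \eqref{e:Q}, Lemma \ref{l2} applies to $P=Q(\tau)/L$. Since $4^m\le4D^2$, the risk is at least a constant times $n^{-\gamma}L^{-5}$.

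\emph{Part (b), upper bound.} Put $z=\lambda^{-1}\log(1/\tau)$, which has a density bounded below on $[0,1]$. As in the proof of Theorem \ref{t3},
\[
\PP(T=0\mid z)=f(z)=\psi+\sum_{S\ne\emptyset}c_S\exp\Big(-\lambda z\sum_{j\in S}k_j\Big),\qquad c_S\ge0,\quad\psi+\sum_Sc_S\le1 .
\]
Thus $f$ is analytic and bounded by one on the right half-plane, and $|f(x)-\psi|\le e^{-\lambda x}$ for $x>0$.

For $x\ge2$, the map $t=(x-z)/(x+z)$ sends the half-plane to the disc and $x$ to $0$. It sends $[0,1]$ to $[(x-1)/(x+1),1]$, where $t$ has a density bounded below uniformly in $x$. Use the estimator of Section 4.1 with index $t$ and this interval, for which $u_0=1/x$. Lemma \ref{l1} and the variance bound in the proof of Theorem \ref{t3} give a risk of at most
\[
e^{-\lambda x}+C\,n^{-\arcsin(1/x)/\pi}\le e^{-\lambda x}+C\,n^{-1/(\pi x)} .
\]
Take $x=\{(\log n)/(\pi\lambda)\}^{1/2}$.

\emph{Part (b), lower bound.} Let $\ell=\lceil\sqrt L\,\rceil$, $\xi=\tau^{1/\ell}$ and $t_0=\tau_0^{1/\ell}$. Then $u\le1/L+\lambda/\ell=O(L^{-1/2})$. On $[0,1/2]$, the argument of $\Psi_N$ in $\Phi$ is at most $3u$. By \eqref{e:psi} and \eqref{e:Q}, we therefore have $Q\ge N^{-3u}/4$ there for large $n$. Define
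\[
P(\xi)=L^{-2}\int_\xi^1t^{\ell-1}Q(t)^2\,dt .
\]
Then $\|P\|_1\le2/\ell\le1$ and $|P|\le1/N$ on $[t_0,1]$. Also,
\[
P(0)\ge\frac{2^{-\ell}N^{-6u}}{16\,\ell L^2}=\exp\{-O(\sqrt L)\}.
\]

Every nonconstant monomial of $P$ is $\xi^k$ with $\ell\le k\le\ell+2D$. It can be written as $\tau^{1+i/\ell}\,\tau^{l}$ with integers $0\le i<\ell$ and $0\le l\le2D$. Take $\ell$ items with powers $1+i/\ell$, and $O(\log L)$ further items with powers $1,2,4,\dots$. Each such monomial then equals $a_S$ for some nonempty $S$. The number of items is $m=O(\sqrt L)$, which is at most $d$ for large $n$. Lemma \ref{l2} gives a risk of at least $P(0)\,4^{-m}/8\ge\exp(-C\sqrt{\log n})$. \qed

\end{document}
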